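# Limits of data-driven error assessment for high-dimensional U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen (2018) showed that the bootstrap approximates the law of the maximum error of a non-degenerate $d$-dimensional U-statistic of order two when, for bounded kernels, $\log d=o(n^{1/7})$. We study what any data-driven method can achieve beyond this range when the parameter is unknown and the coordinates may be arbitrarily dependent.

First, for bounded non-degenerate kernels of fixed order $r$ and $\log d\gg n^{1-1/(2r)}$, we find the best factor within which a statistic can bound the maximum error, up to an additive term of order $n^{-1/2}$. It is the value $\rho_r$ of an extremal problem for polynomials. We prove that $15.35<\rho_2<15.5$, whereas symmetrization gives the factor $4$ for sample means, and that $r^2\le\rho_r\le10r^2$.

Second, for non-degenerate kernels of order two whose envelope is bounded in $L^q$, $4\le q\le\infty$, the law of the maximum error can be estimated uniformly consistently if and only if $\log d=o(n^{(q-2)/(3q-2)})$. For bounded kernels the exponent is $1/3$, and the impossibility already holds for the sample covariance matrix of bounded data.

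## 1. Introduction

Let $X_1,\dots,X_n$ be iid random vectors with an unknown distribution $F$, and let $h$ be a known symmetric kernel of order $r$ with values in $\mathbb R^d$. Write
$$
U_n=\binom nr^{-1}\sum_{|I|=r}h(X_I),\qquad \theta=\mathbb Eh(X_1,\dots,X_r),\qquad T_n=\sqrt n\,(U_n-\theta),
$$
where $I$ runs over subsets of $\{1,\dots,n\}$. Simultaneous confidence intervals and many tuning parameters are calibrated by the unobserved error $|T_n|_\infty$. For $r=2$, Chen [3] proved that three bootstraps approximate its law without any restriction on the dependence between coordinates. In that work a bootstrap quantile replaces the oracle threshold $|\hat S_n-\Sigma|_\infty$ in covariance estimation.

An example in which one bootstrap fails leaves open that another method succeeds. We therefore ask: *how much can be learned about $|T_n|_\infty$ from the data by any method, and does the nonlinearity of the kernel matter?*

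Our first contribution concerns the size of the error. We seek a statistic $R_n$ such that, with high probability,
$$
|T_n|_\infty-t\le R_n\le\rho\,|T_n|_\infty+t, \tag{1}
$$
where $t$ is a large constant and $\rho$ is as small as possible. For sample means, the two symmetrization inequalities each lose a factor $2$, which gives $\rho=4$. Section 2 determines the optimal $\rho$ for bounded non-degenerate kernels of every fixed order, provided that $\log d\gg n^{1-1/(2r)}$. The case of interest is $r\ge2$. At order two the optimal factor exceeds $15.35$, and it grows like $r^2$. In the range of [3], a non-degenerate U-statistic behaves like a mean. In much higher dimensions, its error is strictly harder to assess than that of a mean.

Our second contribution concerns the law of the error. Section 3 gives a lower bound for every estimator of this law. For bounded non-degenerate kernels of order two, the exponent $1/7$ in [3] can be raised to $1/3$, and no method can go further. Section 4 proves the same lower bound for the sample covariance matrix.

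Both lower bounds use one device. We build two families of coordinates that produce the same columns of data but have errors of different sizes. A few coordinates from one family are then hidden among many repeated coordinates from the other.

*Relation to the existing literature.* For sums, Chernozhukov, Chetverikov, Kato and Koike [5] obtained sharp rates of Gaussian approximation under arbitrary covariance. Their lower bounds concern the Gaussian law with the same covariance. Bootstrap results under arbitrary covariance are given in [4, 13], and [18] contains an example in which Gaussian multipliers fail near $\log^3d\cdot\log n\approx n$. The exponent $(q-2)/(3q-2)$ also occurs in a result of Kock, described in [4, Section 1.1], on the existence of statistics with an approximately Gaussian law. These lower bounds do not exclude an arbitrary non-Gaussian estimator of the law of $|T_n|_\infty$. The minimax bound in [19] covers all estimators, but it concerns independent coordinates and tends to zero. Recent approximation theorems for U-statistics include [11, 16].

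Comparisons of resampled and true errors up to constants appear in [2, 8, 14] for means and in [7, 9] for U-processes. They concern given resampling schemes, while our constant is optimal over all statistics.

Several ingredients of the proofs are borrowed. The chi-square calculation for a sparse mixture is standard [12]. Conditioning on part of the sample is familiar from decoupling [7]. Pairing many leading coordinates with a rare component appears in [5, Section 4].

*Notations and definitions.* Put $[n]=\{1,\dots,n\}$ and $(n)_s=n(n-1)\cdots(n-s+1)$. The first projection of $h$ is $g(x)=\mathbb Eh(x,X_2,\dots,X_r)-\theta$. We write $\|\cdot\|_q$ for the $L^q$ norm and $\|\cdot\|_{\rm K}$ for the supremum norm of functions on $\mathbb R$. The order $r$ is fixed, $d=d_n\ge3$, and limits are taken as $n\to\infty$. A statistic may depend on $h$ and may be randomized.

## 2. Estimating the size of the error

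Let $\mathcal C_{r,d}$ be the class of pairs $(h,F)$ of order $r$ that satisfy

- **(M)** $\mathbb Eg_j^2(X_1)\ge r^{-2}$ for all $j\in[d]$;
- **(E)** $|h|_\infty\le2$ everywhere.

Given a sequence $d_n$, call $\rho\ge1$ *attainable* if there are statistics $R_n$ with
$$
\lim_{t\to\infty}\ \limsup_{n\to\infty}\ \sup_{(h,F)\in\mathcal C_{r,d_n}}\mathbb P\{\text{(1) fails}\}=0.
$$
Let $\rho^*$ be the infimum of the attainable values.

**Definition 2.1.** Let $\Box_u=[0,u]\times[0,1-u]$. For $0<u<1$ and a real polynomial $P$ of degree at most $r$, put
$$
\|P\|_u=\min_Q\ \max_{(a,b)\in\Box_u}|Q(a,b)-Q(0,0)|.
$$
The minimum is over polynomials $Q$ of total degree at most $r$ such that $Q(a,1-a)=P(a)$ for all $a$. Define
$$
\rho_r=\sup\Big\{|P(1)-P(0)|:\ \deg P\le r,\ \sup_{0<u<1}\|P\|_u\le1\Big\}.
$$

Each $\|\cdot\|_u$ is a seminorm that vanishes exactly on the constants. Exchanging $a$ and $b$ gives
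$$
\|P\|_{1-u}=\|P(1-\cdot)\|_u. \tag{2}
$$

To interpret the definition, split the sample in proportions $u$ and $1-u$. Think of $Q(a,b)$ as the parameter of the mixture that gives weights $a$ and $b$ to the two parts and weight $1-a-b$ to $F$. The data reveal $Q$ on the line $a+b=1$. The error of $U_n$ controls $Q$ on $\Box_u$, which meets that line only at a corner. The constant $\rho_r$ measures the cost of extrapolating from the rectangle to the line.

**Proposition 2.1** (Size of the constant). *We have $\rho_1=4$ and $15.35<\rho_2<15.5$. For every $r\ge1$,*
$$
r^2\le\rho_r\le10r^2.
$$

**Theorem 2.2** (**Main result I**: a lower bound for all statistics). *Fix $r\ge1$ and $1\le\rho<\rho_r$. Suppose that $\log d/n^{1-1/(2r)}\to\infty$. There are kernels $h_n$ and finite sets $\mathcal D_n$ of distributions, with $(h_n,F)\in\mathcal C_{r,d}$ for all $F\in\mathcal D_n$, such that for every $t>0$ and all statistics $R_n$,*
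$$
\liminf_{n\to\infty}\Big[\max_{F\in\mathcal D_n}\mathbb P_F\big(R_n<|T_n|_\infty-t\big)+\max_{F\in\mathcal D_n}\mathbb P_F\big(R_n>\rho|T_n|_\infty+t\big)\Big]\ge1.
$$

For example, let $r=2$ and $\log d\gg n^{3/4}$. Any confidence radius with uniform coverage $95\%$ exceeds $15.35$ times the actual error, under some admissible distribution, with probability at least $0.95-o(1)$.

To attain the bound, take $A\subset[n]$ with $r\le|A|\le n-r$. Let $U_A^{(i)}$ be the average of $h(X_I)$ over the $r$-sets with $|I\cap A|=i$, and define
$$
\hat P_A(a)=\sum_{i=0}^r\binom ri a^i(1-a)^{r-i}U_A^{(i)}.
$$
We use statistics of the form
$$
R_n=\sqrt n\sum_{l=1}^{l_0}|\Lambda_l\hat P_{A_l}|_\infty. \tag{3}
$$
Here the $\Lambda_l$ are linear functionals on polynomials, applied coordinatewise. Each $A_l$ is a deterministic set whose size is within $1$ of $u_ln$, for some $u_l\in(0,1)$.

**Theorem 2.3** (**Main result II**: a matching procedure in every dimension). *Fix $r\ge1$ and $\rho>\rho_r$. There are $l_0$, $(u_l,\Lambda_l)_{l\le l_0}$, $n_0$ and $C$, depending only on $r$ and $\rho$, with the following property. For all $n\ge n_0$, all $d$, and all $(h,F)$ with $B^2=\mathbb E|h|_\infty^2<\infty$, the statistic (3) satisfies*
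$$
\mathbb E|T_n|_\infty\le\mathbb ER_n\le\rho\,\mathbb E|T_n|_\infty. \tag{4}
$$
*Moreover, for every $t>0$, (1) holds with probability at least $1-CB^2/t^2$.*

**Corollary 2.4** (The optimal factor).

*(i) If $\log d/n^{1-1/(2r)}\to\infty$, then $\rho^*=\rho_r$.*

*(ii) If $d=\lceil\exp(n^\gamma)\rceil$ with $0<\gamma<1$, then*
$$
\frac1{16}\min\Big\{r,\frac1{1-\gamma}\Big\}^2\le\rho^*\le10\min\Big\{r,\frac1{1-\gamma}\Big\}^2.
$$

**Remark 1** (An explicit rule at order two). The proofs show that $\rho=15.5$ is attained by
$$
R_n=2\sqrt n\,\big|zU_A^{(2)}+(1-2z)U_A^{(1)}-(1-z)U_A^{(0)}\big|_\infty,
$$
where $|A|=\lfloor0.228n\rfloor$ and $z=0.1177\ldots$ is defined in Section 5.2. When $\log d\gg n^{3/4}$, this factor is within one percent of the optimum.

**Remark 2** (What is not determined). We have no closed form for $\rho_2$. Outside the range of Corollary 2.4(i), part (ii) determines $\rho^*$ only up to absolute constants.

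## 3. Bootstrap approximations

We now take $r=2$ and consider the distribution function $H_F(x)=\mathbb P_F(|T_n|_\infty\le x)$. Fix $0<\underline b\le1/8$, $B\ge2$ and $q\in[4,\infty]$. The assumptions are

- **(M′)** $\mathbb Eg_j^2(X_1)\ge\underline b$ for all $j\in[d]$;
- **(E′)** $\big\||h(X_1,X_2)|_\infty\big\|_q\le B$.

They imply the moment conditions of [3, Theorem 2.1], with $B_n$ bounded. Put
$$
\varpi_n=\frac{(\log d)^{3/2-1/q}}{n^{1/2-1/q}}.
$$

**Theorem 3.1** (**Main result III**: a lower bound for all estimators of the law). *Let $h(x,y)=(x+y)/2$ and $d\to\infty$. The suprema below are over distributions that satisfy (M′) and (E′).*

*(i) There is an absolute constant $c>0$ such that all estimators $\hat H_n$ satisfy*
$$
\liminf_{n\to\infty}\ \sup_F\mathbb P_F\big(\|\hat H_n-H_F\|_{\rm K}\ge c\min\{1,\varpi_n\}\big)\ge\frac12.
$$

*(ii) If $\varpi_n\to\infty$, then for every $\varepsilon>0$ and all data-driven critical values $\hat c_n$,*
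$$
\liminf_{n\to\infty}\Big[\sup_F\mathbb P_F(|T_n|_\infty>\hat c_n)+\sup_F\mathbb P_F\big(H_F(\hat c_n)\ge1-\varepsilon\big)\Big]\ge1.
$$

By part (ii), a critical value with uniform coverage $1-\alpha$ cannot track the $(1-\alpha)$-quantile. Under some $F$, it reaches the $(1-\varepsilon)$-quantile with probability at least $1-\alpha-o(1)$.

The next result shows that the resulting restriction on $d$ is sharp. It is a short consequence of [3], [5] and Hoeffding's device of two replicates [10]; see [4] for related results on means. Let $e_i$ be independent Rademacher variables, and let
$$
T_n^\sharp=\frac2{\sqrt n}\sum_{i=1}^ne_i\Big\{\frac1{n-1}\sum_{j\ne i}h(X_i,X_j)-U_n\Big\}.
$$
Up to normalization, this is the jackknife multiplier bootstrap of [3] with random signs as multipliers.

**Proposition 3.2** (Consistency up to the boundary). *Let $\hat H_n$ be the distribution function of $|T_n^\sharp|_\infty$ given the data. If $\varpi_n\to0$, then $\mathbb E\|\hat H_n-H_F\|_{\rm K}\to0$ uniformly over the pairs $(h,F)$ that satisfy (M′) and (E′).*

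If $\varpi_n\not\to0$, Theorem 3.1(i) applies along a subsequence. Hence a uniformly consistent estimator exists if and only if $\log d=o(n^{(q-2)/(3q-2)})$, where the exponent is $1/3$ for $q=\infty$. We do not prove that the rate in Theorem 3.1(i) is attained.

## 4. Statistical application

Let $\hat S_n$ be the sample covariance matrix of observations in $\mathbb R^p$. It is the U-statistic with kernel $(x-y)(x-y)^\top/2$. Here $|T_n|_\infty=\sqrt n\,|\hat S_n-\Sigma|_\infty$, which is $\sqrt n$ times the oracle threshold of [3, Section 4.1].

**Theorem 4.1** (**Main result IV**: the law of the oracle threshold). *Let $p\to\infty$. Consider all mean-zero distributions on $[-1,1]^p$ with $\operatorname{Var}(X_{1j}X_{1k})\ge2^{-12}$ for all $j,k$. Over this class, both conclusions of Theorem 3.1 hold for the covariance kernel, with $\varpi_n=(\log^3p/n)^{1/2}$.*

Together with Proposition 3.2, this shows that the law of the oracle threshold is uniformly estimable over this class exactly when $\log^3p=o(n)$.

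**Remark 3** (Scope of the lower bounds). Our examples have repeated coordinates, as does [3, Example 4.3]. Their covariance matrices are not sparse, so Theorem 4.1 does not exclude gains from sparsity or weak dependence. The lower bounds also use that $\theta$ is unknown. They apply to confidence sets and tuning parameters, but not to a test that uses a fully specified null value of $\theta$ in its calibration.

## 5. Proof of the main results

### 5.1. Hiding coordinates among copies

Let $\omega_1,\dots,\omega_n$ be iid. Let $\mathcal F_0\subset\mathcal F_1$ be nonempty sets of real measurable functions with $|\mathcal F_1|\le d^{1/4}$. Define
$$
\lambda_0=\operatorname{Unif}(\mathcal F_0),\qquad \lambda_1=(1-d^{-2/3})\lambda_0+d^{-2/3}\operatorname{Unif}(\mathcal F_1).
$$
Under $\mathbb P_\iota$, for $\iota=0,1$, draw $f_1,\dots,f_d$ iid from $\lambda_\iota$, independently of the $\omega_i$, and put $X_{ij}=f_j(\omega_i)$. The rows are iid given the $f_j$, so $\mathbb P_\iota$ is a mixture of iid models.

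**Lemma 5.1.** *Let $\mathcal E$ be the event that every $f\in\mathcal F_1$ agrees on $\omega_1,\dots,\omega_n$ with some member of $\mathcal F_0$.*

*(i) $\mathbb P_\iota(\{f_1,\dots,f_d\}\ne\mathcal F_\iota)\le d^{1/4}\exp(-d^{1/12})$.*

*(ii) The laws of $(\omega_i,X_i)_{i\le n}$ under $\mathbb P_0$ and $\mathbb P_1$ are within total variation distance $\mathbb P(\mathcal E^c)+d^{-1/24}$.*

*Proof.* Every member of $\mathcal F_\iota$ has $\lambda_\iota$-mass at least $d^{-11/12}$. A union bound gives (i).

For (ii), condition on a value of $(\omega_i)_{i\le n}$ in $\mathcal E$. The columns of the data matrix are then iid. Their law is $\mu_0$ under $\mathbb P_0$, and $\mu_1=(1-d^{-2/3})\mu_0+d^{-2/3}\mu'$ under $\mathbb P_1$. Every atom of $\mu'$ has $\mu_0$-mass at least $1/|\mathcal F_0|$. Hence
$$
\chi^2(\mu_1,\mu_0)=d^{-4/3}\chi^2(\mu',\mu_0)\le d^{-4/3}|\mathcal F_0|\le d^{-13/12}.
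$$
The divergence between the $d$-fold products is at most $\exp(d^{-1/12})-1\le2d^{-1/12}$. Total variation distance is at most half the square root of this divergence. ∎

In both constructions, $\omega_i$ contains a label $\xi_i\in\{0,1,\dots,N\}$ with
$$
\mathbb P(\xi_i=0)=1-\frac kn,\qquad \mathbb P(\xi_i=\ell)=\frac k{nN}\quad(\ell\in[N]). \tag{5}
$$
Let $K=\#\{i:\xi_i\ne0\}$, and let $\mathcal O$ be the set of observed nonzero labels. For every $S\subset[N]$,
$$
n(S):=\#\{i:\xi_i\in S\}\le|S|+K-|\mathcal O|. \tag{6}
$$

**Lemma 5.2.** *With probability at least $1-2k^{-1/2}$,*
$$
|K-k|\le k^{3/4},\qquad 0\le K-|\mathcal O|\le\frac{k^2}{2N}+2k^{3/4}. \tag{7}
$$

*Proof.* We have $\mathbb EK=k$ and $\operatorname{Var}K\le k$. Also $\mathbb E|\mathcal O|=N\{1-(1-k/(nN))^n\}$ lies between $k-k^2/(2N)$ and $k$. The events $\{\ell\in\mathcal O\}$ are pairwise negatively correlated, so $\operatorname{Var}|\mathcal O|\le k$. Apply Chebyshev's inequality to $K$ and to $|\mathcal O|$. ∎

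### 5.2. Proof of results in Section 2

#### Proof of Theorem 2.2

*Step 1: the polynomials.* Fix $\rho'\in(\rho,\rho_r)$. Choose $P$ of degree at most $r$ with $P(0)=0$, $P(1)=1$ and $\sup_u\|P\|_u<1/\rho'$.

For each $u\in[0,1]$ there is an extension $Q$ of $P$, of degree at most $r$, with $|Q-Q(0,0)|<1/\rho'$ on $\Box_u$. At $u=0$ take $Q=P(a)$, and at $u=1$ take $Q=P(1-b)$. By continuity, the bound persists on a slightly larger rectangle.

By compactness, there are finitely many triples $(u_m,\eta_m,Q_m)$, $m\le m_0$, with $\eta_m>0$ and the following properties. The intervals $(u_m-\eta_m,u_m+\eta_m)$ cover $[0,1]$, each $Q_m$ extends $P$, and
$$
|Q_m-Q_m(0,0)|\le1/\rho'\quad\text{on }[0,u_m+3\eta_m]\times[0,1-u_m+3\eta_m]. \tag{8}
$$

*Step 2: the kernel.* Take distinct real numbers $\mathsf o,\mathsf a,\mathsf b,\mathsf c_1,\dots,\mathsf c_{m_0}$, which we call letters. Expand $Q_m$ in the Bernstein basis:
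$$
Q_m(a,b)=\sum_{i+j\le r}c_{ij}\,\beta^m_{ij}\,a^ib^j(1-a-b)^{r-i-j},\qquad c_{ij}=\frac{r!}{i!\,j!\,(r-i-j)!}.
$$
Define a symmetric function $\psi$ of $r$ real arguments as follows. If the arguments are $i$ copies of $\mathsf a$, $j$ copies of $\mathsf b$ and $r-i-j$ copies of $\mathsf c_m$, its value is $\beta^m_{ij}$. Otherwise its value is zero. This is unambiguous: for $i+j=r$, the $\beta^m_{ij}$ are the Bernstein coefficients of $P$ and do not depend on $m$.

For a probability measure $\nu$ on the letters, put $\Psi(\nu)=\int\psi\,d\nu^{\otimes r}$. Then
$$
\Psi\big(a\delta_{\mathsf a}+b\delta_{\mathsf b}+(1-a-b)\delta_{\mathsf c_m}\big)=Q_m(a,b). \tag{9}
$$
Fix $\delta>0$ with $\delta|\psi|\le1$. For $x_i=(y_i,z_i)\in\mathbb R^d\times\mathbb R$, define the kernel by
$$
h_j(x_1,\dots,x_r)=\delta\psi(y_{1j},\dots,y_{rj})+\frac1r\sum_{i=1}^r\operatorname{sign}(z_i).
$$
It satisfies (E). In all our distributions, $z_i$ is a Rademacher variable independent of $y_i$, so (M) holds as well.

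*Step 3: the two families.* By the assumption on $d$, we can choose integers $k\le n/2$ and $N$ with
$$
s_n:=\delta\sqrt n\,(k/n)^r\to\infty,\qquad N/k\to\infty,\qquad N=o(\log d).
$$
Let $\omega_i=(\xi_i,z_i)$, with labels as in (5). We consider maps $f$ from labels to letters with $f(0)=\mathsf o$.

The family $\mathcal F_0$ consists of the maps for which, for some $m$, $f([N])\subset\{\mathsf a,\mathsf b,\mathsf c_m\}$ and
$$
|f^{-1}(\mathsf a)|\le(u_m+2\eta_m)k,\qquad |f^{-1}(\mathsf b)|\le(1-u_m+2\eta_m)k. \tag{10}
$$
The family $\mathcal F_1$ consists of $\mathcal F_0$ and all maps with $f([N])\subset\{\mathsf a,\mathsf b\}$. For large $n$, we have $|\mathcal F_1|\le(m_0+2)^N\le d^{1/4}$. Let $\mathcal D_n$ be the set of laws of $(f_1(\xi_1),\dots,f_d(\xi_1),z_1)$ with all $f_j\in\mathcal F_1$.

We work on the event (7), where both $K$ and $|\mathcal O|$ equal $k(1+o(1))$. Take $f\in\mathcal F_1\setminus\mathcal F_0$, and let $u$ be the proportion of $\mathcal O$ on which $f=\mathsf a$. Choose $m$ with $|u-u_m|<\eta_m$, and change $f$ to $\mathsf c_m$ on $[N]\setminus\mathcal O$. For large $n$, the new map satisfies (10). It agrees with $f$ on the sample, so $\mathcal E$ holds. By Lemma 5.1, the total variation distance between the two laws of the data tends to zero.

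*Step 4: the two errors.* Let $\nu_f$ be the empirical law of $f(\xi_i)$ over the $K$ indices with $\xi_i\ne0$. Let $\pi_f$ be the image under $f$ of the uniform law on $[N]$.

The function $\psi$ vanishes if any argument is $\mathsf o$. Therefore the U-statistic $U_n(f)$ with kernel $\psi(f(\xi_1),\dots,f(\xi_r))$ satisfies
$$
U_n(f)=\frac{K^r\Psi(\nu_f)+O(K^{r-1})}{(n)_r},\qquad \mathbb EU_n(f)=(k/n)^r\Psi(\pi_f).
$$
On (7), uniformly in $f$, it follows that
$$
(n/k)^r\{U_n(f)-\mathbb EU_n(f)\}=\Psi(\nu_f)-\Psi(\pi_f)+o(1). \tag{11}
$$

Let $f\in\mathcal F_0$, with index $m$. Since $N/k\to\infty$, we have $\pi_f(\mathsf c_m)=1-o(1)$. By (6) and (10), for large $n$,
$$
\nu_f(\mathsf a)\le u_m+3\eta_m,\qquad \nu_f(\mathsf b)\le1-u_m+3\eta_m.
$$
By (8) and (9), the modulus of (11) is at most $1/\rho'+o(1)$.

The family $\mathcal F_1$ contains the map equal to $\mathsf a$ on $\mathcal O$ and to $\mathsf b$ on $[N]\setminus\mathcal O$. For this map, (11) equals $P(1)-P(0)+o(1)=1+o(1)$.

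The signs $z_i$ add the same $O_{\mathbb P}(1)$ term to every coordinate of $T_n$. Using Lemma 5.1(i), we obtain
$$
\frac{|T_n|_\infty}{s_n}\le\frac1{\rho'}+o_{\mathbb P}(1)\ \text{ under }\mathbb P_0,\qquad \frac{|T_n|_\infty}{s_n}\ge1-o_{\mathbb P}(1)\ \text{ under }\mathbb P_1.
$$
Fix $\kappa\in(\rho/\rho',1)$. Since $s_n\to\infty$,
$$
\begin{aligned}
\mathbb P_0(R_n>\kappa s_n)&\le\mathbb P_0(R_n>\rho|T_n|_\infty+t)+o(1),\\
\mathbb P_1(R_n\le\kappa s_n)&\le\mathbb P_1(R_n<|T_n|_\infty-t)+o(1).
\end{aligned}
$$
By Step 3, the left sides sum to at least $1-o(1)$. Each probability on the right is an average over $F\in\mathcal D_n$. ∎

#### Proof of Theorem 2.3

*Step 1: the functionals.* Fix $\rho'\in(\rho_r,\rho)$. The open sets $\{P:|P(1)-P(0)|<\rho'\|P\|_u\}$, for $0<u<1$, cover the compact set $\{P:P(0)=0,\ \|P\|_{1/2}=1\}$. A finite subcover gives $u_1,\dots,u_{l_0}$ such that
$$
|P(1)-P(0)|\le\rho'\max_l\|P\|_{u_l}\qquad(\deg P\le r).
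$$
Apply the Hahn–Banach theorem to the diagonal in the product of these seminormed spaces. It yields functionals $\Lambda_l$ and numbers $c_l\ge0$ with
$$
\sum_l\Lambda_lP=P(1)-P(0),\qquad |\Lambda_lP|\le c_l\|P\|_{u_l},\qquad \sum_lc_l\le\rho'. \tag{12}
$$
In particular, every $\Lambda_l$ vanishes on constants.

*Step 2: the first inequality in (4).* Write the Hoeffding decomposition as
$$
h(X_I)-\theta=\sum_{\emptyset\ne J\subset I}h_J,\qquad \mathbb E[h_J\mid X_S]=h_J\mathbf 1\{J\subset S\}.
$$
Let $\bar h^{(s)}$ be the average of $h_J$ over $|J|=s$. Let $\bar h_A^{(i,j)}$ be its average over the sets with $|J\cap A|=i$ and $|J\setminus A|=j$.

For $a\in[0,1]$, assign each of $r$ slots independently to $A$ with probability $a$, and otherwise to $A^c$. Fill the slots by sampling without replacement within the two sets. The average of $h$ under this scheme is $\hat P_A(a)$. With the multinomial coefficients $c_{ij}$ defined above, we get
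$$
\hat P_A(a)=\theta+\sum_{1\le i+j\le r}c_{ij}\,a^i(1-a)^j\,\bar h_A^{(i,j)}. \tag{13}
$$
Condition on $X_A$, and then average over all $A$ of a given size. The result is
$$
\Pi(a)=\theta+\sum_{s=1}^r\binom rs a^s\bar h^{(s)},
$$
whatever that size is. By (12), $U_n-\theta=\Pi(1)-\Pi(0)=\sum_l\Lambda_l\Pi$. Jensen's inequality and exchangeability give $\mathbb E|\Lambda_l\Pi|_\infty\le\mathbb E|\Lambda_l\hat P_{A_l}|_\infty$. Hence $\mathbb E|T_n|_\infty\le\mathbb ER_n$.

*Step 3: the second inequality in (4).* Fix $l$, and write $A=A_l$ and $u=u_l$. For $(x,y)\in[0,1]^2$, form a random set $S$ by including indices independently, with probability $x$ on $A$ and $y$ on $A^c$. Let $G_A(x,y)$ be the average over $S$ of $\mathbb E[U_n-\theta\mid X_S]$. By Jensen's inequality,
$$
\mathbb E|G_A(x,y)|_\infty\le\mathbb E|U_n-\theta|_\infty. \tag{14}
$$
Counting the sets $J$ gives
$$
G_A(x,y)=\sum_{1\le i+j\le r}c_{ij}w_{ij}\,x^iy^j\,\bar h_A^{(i,j)},\qquad w_{ij}=\frac{(|A|)_i\,(n-|A|)_j}{(n)_{i+j}}\to u^i(1-u)^j.
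$$

Let $\mathcal V$ be the space of real polynomials in $(x,y)$ of degree at most $r$ that vanish at the origin, with the supremum norm on $[0,1]^2$. Define a linear map on $\mathcal V$ by
$$
D_n(x^iy^j)=w_{ij}^{-1}a^i(1-a)^j.
$$
By (13), $\hat P_A-\theta=D_nG_A$. The maps $D_n$ converge to the map $D$ given by
$$
(DG)(a)=G\Big(\frac au,\frac{1-a}{1-u}\Big).
$$
Definition 2.1 shows that $\|DG\|_u\le\max_{[0,1]^2}|G|$. Since $\mathcal V$ has fixed finite dimension, the functional $\Lambda_lD_n$ has norm at most $c_l+o(1)$.

By the Hahn–Banach and Riesz theorems, $\Lambda_lD_n$ is integration against a signed measure $\mu_n$ on $[0,1]^2$ of total variation at most $c_l+o(1)$. This measure does not depend on $d$, $h$ or $F$. Thus $\Lambda_l\hat P_A=\int G_A\,d\mu_n$, and (14) gives
$$
\mathbb E|\Lambda_l\hat P_A|_\infty\le(c_l+o(1))\,\mathbb E|U_n-\theta|_\infty.
$$
Summing over $l$ proves (4) for $n\ge n_0$.

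*Step 4: concentration.* In each average $U_{A_l}^{(i)}$, a given observation occurs in a fraction at most $C/n$ of the terms. Replacing it by an independent copy therefore changes $R_n$ by at most $CB/\sqrt n$ in $L^2$. The same is true of $|T_n|_\infty$. By the Efron–Stein inequality, both variances are at most $CB^2$.

By (4), the variables $R_n-|T_n|_\infty$ and $\rho|T_n|_\infty-R_n$ have nonnegative means. Chebyshev's inequality completes the proof. ∎

#### Proof of Proposition 2.1

Write $v=1-u$ and $P_1(a)=a$.

*Order one.* An affine extension of $P_1$ has linear part $\alpha a+\beta b$ with $\alpha-\beta=1$. The maximum modulus of this part on $\Box_u$ is at least $\max(|\alpha|u,|\beta|v)\ge uv$. Equality holds for $va-ub$. Hence $\|P_1\|_u=uv$ and $\rho_1=4$.

*General order.* Let $\mathsf T_r$ be the Chebyshev polynomial, and put
$$
\Theta(z)=\frac{1-\mathsf T_r(2z-1)}{2r^2(1-z)}.
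$$
This is a polynomial of degree $r-1$, with $\Theta(1)=1$ and $(1-z)|\Theta(z)|\le r^{-2}$ on $[0,1]$. The polynomial $Q=u+(va-ub)\Theta(a+b)$ extends $P_1$. On $\Box_u$,
$$
|va-ub|=|u(v-b)-v(u-a)|\le1-a-b.
$$
Hence $\|P_1\|_u\le r^{-2}$ and $\rho_r\ge r^2$.

Conversely, suppose that $\sup_u\|P\|_u\le1$, and put $\eta=1/(2r^2)$. For $\eta\le u\le1/2$, take an optimal extension $Q$. The polynomial $b\mapsto Q(u-\eta,b)-Q(0,0)$ is bounded by $1$ on $[0,v]$. Chebyshev's bound on the growth of a polynomial outside an interval, applied at $b=v+\eta$, gives
$$
|P(u-\eta)-Q(0,0)|\le\mathsf T_r(1+2\eta/v)\le\mathsf T_r(1+2/r^2)\le\cosh2<4.
$$
Also $|P(u)-Q(0,0)|\le1$, so $|P(u)-P(u-\eta)|\le5$. Summing over $u=\eta,2\eta,\dots,1/2$ gives $|P(1/2)-P(0)|\le5r^2$. By (2), the same bound holds for $|P(1)-P(1/2)|$.

*Order two, lower bound.* By (2), it suffices to treat $u\le1/2$. For each such $u$, we construct a quadratic $Q$ with $Q(0,0)=0$ and $|Q|\le1$ on $\Box_u$, such that $Q(a,1-a)$ is affine with slope at least $15.353$.

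First let $14/65\le u\le1/2$. By continuity, there is $t\in[2/3,1]$ with
$$
u=\frac{t(t^2+2t-1)}{(1+t)(1+t^2)},\qquad v=\frac{1+2t-t^2}{(1+t)(1+t^2)}.
$$
Put $\alpha=4(1+t)/(1+t^2)$, $\beta=t\alpha$, and
$$
Q(a,b)=(\alpha a-1)^2-(\beta b-1)^2+(\alpha^2-\beta^2)ab.
$$
Completing squares gives
$$
\max_{b\in\mathbb R}Q=1-\frac{(\alpha^2+\beta^2)^2}{4\beta^2}a(u-a),\qquad
\min_{a\in\mathbb R}Q=-1+\frac{(\alpha^2+\beta^2)^2}{4\alpha^2}b(v-b).
$$
Thus $|Q|\le1$ on $\Box_u$. The restriction $Q(a,1-a)$ is affine, with slope $8(1+t)^2/(1+t^2)\ge200/13>15.38$.

Now let $0<u\le14/65$. Put $s=1+\sqrt2$ and $\lambda=2u/v+s^2u^2/v^2$, so that $0<\lambda<0.99$. Take $Q(a,b)=G(a/u,b/v)$, where
$$
G(x,y)=(1-x)\{1-(sy-1)^2\}+x\{1-(sy-\sqrt2)^2\}-\lambda x(1-x).
$$
Clearly $G\le1$ on the unit square. It is concave in $y$, and for $x\in[0,1]$,
$$
G(x,0)=-x-\lambda x(1-x)\ge-1,\qquad G(x,1)=-(1-x)-\lambda x(1-x)\ge-1.
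$$
So $|Q|\le1$ on $\Box_u$. The choice of $\lambda$ makes $Q(a,1-a)$ affine, with slope
$$
\sigma(u)=\frac1u+\frac1v+\frac{s^2}{v^2}.
$$
The function $\sigma$ is convex, with $\sigma(0.2)>15.3569$, $-0.68<\sigma'(0.2)<0$ and $\sigma'(0.205)>0$. Its minimum therefore exceeds $15.3569-0.68\times0.005>15.353$.

*Order two, upper bound.* Take $u=0.228$ and $b_0=0.476$. Define $w$, $m$ and $a_0$ by
$$
wuv=b_0(v-b_0),\qquad ma_0=u+b_0-wv,\qquad ma_0(1-a_0)=u(v-b_0). \tag{15}
$$
Then $w=0.80047\ldots$, $m=0.39909\ldots$, $a_0=0.21557\ldots$ and $u-ma_0=0.14196\ldots$. Consider
$$
\Lambda Q=Q(u,b_0)-mQ(a_0,0)-wQ(0,v)-(1-m-w)Q(0,0).
$$
All four points lie in $\Box_u$. By (15), $\Lambda$ vanishes on $1-a-b$, on $a(1-a-b)$ and on $b(1-a-b)$. On quadratics it therefore depends only on $P(a)=Q(a,1-a)$. It also vanishes on constants. Evaluating it on $a$ and $a^2$ gives
$$
\Lambda Q=(u-ma_0)P'(z),\qquad z=\frac{u^2-ma_0^2}{2(u-ma_0)}=0.1177\ldots.
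$$
Consequently,
$$
|P'(z)|\le\frac{1+m+w}{u-ma_0}\|P\|_u\le15.496\,\|P\|_u.
$$
By (2), also $|P'(1-z)|\le15.496\,\|P\|_{1-u}$. Every quadratic satisfies $P(1)-P(0)=\{P'(z)+P'(1-z)\}/2$, so $\rho_2\le15.496$. ∎

The functionals $P'(z)/2$ and $P'(1-z)/2$ satisfy (12) with $\rho'=15.496$. Use them in (3) with the sets $A$ and $A^c$. Since $\hat P_{A^c}(a)=\hat P_A(1-a)$, the two terms coincide, and we obtain the rule in Remark 1.

#### Proof of Corollary 2.4

Part (i) follows from Theorems 2.2 and 2.3. For (ii), put $s=1/(1-\gamma)$.

For the lower bound, let $j=\min(r,\lceil s/2\rceil-1)$. If $j\ge1$, Theorem 2.2 applies at order $j$. Average its kernel over the $j$-subsets of $r$ arguments. This leaves the U-statistic unchanged and gives a kernel of order $r$ that satisfies (M) and (E). Hence
$$
\rho^*\ge\max(1,j^2)\ge\min(r,s)^2/16.
$$

For the upper bound, let $j=\min(r,\lceil s\rceil-1)\ge1$. It suffices to show that every $\rho>\rho_j$ is attainable. Use the functionals (12) for order $j$, extended linearly to polynomials of degree at most $r$. Write $h=h'+h''$, where $h''$ collects the Hoeffding components of order greater than $j$.

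For $h'$, the polynomials $\Pi$, $G_A$ and $\hat P_A$ have degree at most $j$. Steps 2 and 3 of the proof of Theorem 2.3 therefore give (4) for $h'$.

A U-statistic $V$ of order $i$ with a canonical real kernel bounded by $1$ satisfies $\mathbb P(n^{i/2}|V|>x)\le C_i\exp(-c_ix^{2/i})$ for all $x>0$, with constants depending only on $i$ [1, Proposition 2.3]. A union bound and integration give
$$
\mathbb E|U_n(h'')|_\infty\le C(\log d/n)^{(j+1)/2}=O(n^{-1/2})
$$
when $j<r$. When $j=r$, we have $h''=0$. The extended functionals $\Lambda_lD_n$ have bounded norms on $\mathcal V$, so Step 3 also gives $\mathbb E|\Lambda_l\hat P_{A_l}(h'')|_\infty=O(n^{-1/2})$.

Thus (4) holds for $h$ up to an additive constant, uniformly over $\mathcal C_{r,d}$. Step 4 shows that $\rho$ is attainable. ∎

### 5.3. Proof of results in Section 3

#### Proof of Theorem 3.1

Put
$$
L=\min(\log d,n^{2/5}),\qquad k=\lfloor L/2000\rfloor,\qquad N=100k,\qquad J=\lfloor e^{L/8}\rfloor,
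$$
and use the labels (5).

*Step 1: the rare component.* All functions $\phi$ of the label will vanish at $0$. For disjoint $S_1,S_0\subset[N]$ with $1\le|S_1|+|S_0|\le1.01k$, put $u=|S_1|/(|S_1|+|S_0|)$. Let $\phi$ equal $1$ on $S_1$, $0$ on $S_0$, and $u$ on the rest of $[N]$. These functions form $\mathcal G_0$. Let $\mathcal G_1$ consist of $\mathcal G_0$ and the indicators of all subsets of $[N]$. Define
$$
\Delta_\iota=\max_{\phi\in\mathcal G_\iota}\Big|\sum_{i=1}^n\{\phi(\xi_i)-\mathbb E\phi(\xi_1)\}\Big|.
$$

A function in $\mathcal G_0$ has average $u$ on $[N]$. Its centered sum therefore equals
$$
(1-u)\,n(S_1)-u\,n(S_0)+u(K-k).
$$
The first two terms have opposite signs, and $(1-u)|S_1|=u|S_0|\le1.01k/4$. The indicator of $\mathcal O$ has centered sum $K-k|\mathcal O|/N\ge0.99K$. By (6), on the event (7) and for large $n$,
$$
\Delta_0\le0.3k,\qquad \Delta_1\ge0.9k. \tag{16}
$$
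On the same event, the indicator of any $S\subset[N]$ agrees on the sample with the member of $\mathcal G_0$ given by $S_1=S\cap\mathcal O$ and $S_0=\mathcal O\setminus S$.

*Step 2: the leading component.* Let $\zeta_i$ be Bernoulli$(1/2)$ variables, and let $Z_{ia}$, $a\in[J]$, be Rademacher variables. All of them are independent of each other and of the labels. Put
$$
M=\max_{a\le J}\Big|n^{-1/2}\sum_{i=1}^n\zeta_iZ_{ia}\Big|.
$$
Define $x_J$ by $2J\{1-\Phi(x_J)\}=1$, where $\Phi$ is the standard normal distribution function. Then $x_J\sim\sqrt{2\log J}\sim\sqrt L/2$.

Given the $\zeta_i$, the $J$ sums are independent Rademacher sums with $n'=\sum_i\zeta_i$ terms. By Cramér's theorem [15, Chapter VIII], their standardized tails are asymptotic to $1-\Phi(x)$, uniformly for $0\le x=o(n^{1/4})$, provided that $n'\ge n/4$. This range is available because the third cumulant vanishes. Since $x_J=O(n^{1/5})$, for each fixed $y$,
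$$
\mathbb P\big(\sqrt{n/n'}\,M\le x_J+y/x_J\big)\to\exp(-e^{-y}).
$$
Also $n'/n=1/2+O_{\mathbb P}(n^{-1/2})$ and $L=o(\sqrt n)$. With $m_n=x_J/\sqrt2$, it follows that
$$
\sqrt L\,(M-m_n)\ \text{converges in law to a fixed distribution.} \tag{17}
$$

*Step 3: the two models.* Let $\kappa=(n/k)^{1/q}$, and define
$$
\mathcal F_\iota=\{\zeta Z_a\pm\kappa\phi(\xi):\ a\in[J],\ \phi\in\mathcal G_\iota\}.
$$
For large $n$, $|\mathcal F_1|\le J\,4^{N+1}\le d^{1/4}$. Every member has variance at least $1/2$. The envelope $1+\kappa\mathbf 1\{\xi\ne0\}$ has $L^q$ norm at most $2$. Thus (M′) and (E′) hold. By Step 1 and Lemma 5.1, the total variation distance between the two laws of the data tends to zero.

When $\{f_1,\dots,f_d\}=\mathcal F_\iota$, the maximum error is
$$
\tau_\iota=M+\kappa\Delta_\iota/\sqrt n.
$$
Let $H_\iota$ be its distribution function. By Lemma 5.1(i), $H_F=H_\iota$ with $\mathbb P_\iota$-probability tending to one.

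Put $w=\kappa k/(3\sqrt n)$. We always have $\tau_0\le\tau_1$. By (16), with probability tending to one,
$$
\tau_0\le M+w,\qquad \tau_1\ge M+2w. \tag{18}
$$
For large $n$, the choice of $k$ gives
$$
w\sqrt L\ge\min(\varpi_n,n^{1/10})/9000. \tag{19}
$$

*Step 4: conclusion.* By (17), there is an absolute constant $C$ such that the following event $\mathcal A$ eventually has probability at least $1/2$: (18) holds and $|M-m_n|\le\ell:=C/\sqrt L$. For every $x$,
$$
H_0(x)-H_1(x)=\mathbb P(\tau_0\le x<\tau_1)\ge\mathbb P\big(\mathcal A\cap\{M+w\le x<M+2w\}\big).
$$
Integrating over $x\in[m_n-\ell+w,\ m_n+\ell+2w]$ and using (19), we obtain
$$
\|H_0-H_1\|_{\rm K}\ge\frac{w}{2(2\ell+w)}\ge2c\min(1,\varpi_n)
$$
for an absolute constant $c>0$. No estimate can be at distance less than $c\min(1,\varpi_n)$ from both $H_0$ and $H_1$. By Step 3, the probabilities of failure under $\mathbb P_0$ and $\mathbb P_1$ sum to at least $1-o(1)$. This proves (i).

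If $\varpi_n\to\infty$, then $w\sqrt L\to\infty$. Put $x_n=m_n+3w/2$. By (17) and (18), $H_0(x_n)\to1$ and $H_1(x_n)\to0$. Therefore
$$
\begin{aligned}
\mathbb P_1(\hat c_n\le x_n)&\le\mathbb P_1(|T_n|_\infty>\hat c_n)+o(1),\\
\mathbb P_0(\hat c_n>x_n)&\le\mathbb P_0(H_F(\hat c_n)\ge1-\varepsilon)+o(1).
\end{aligned}
$$
The left sides sum to at least $1-o(1)$, which proves (ii). ∎

#### Proof of Proposition 3.2

Put $L=\log d$. We use three known results.

**(a)** Consider iid centered vectors in $\mathbb R^d$ whose coordinate variances are bounded below and whose maximum norm is bounded in $L^q$. Their normalized sum is within $C\varpi_n$ of the Gaussian vector with the same covariance, uniformly over rectangles [5, Theorems 1 and 2(i)].

**(b)** Consider a Gaussian vector whose coordinate variances are bounded below. Moving every face of a rectangle by $\eta$ changes its probability by at most $C\eta\sqrt L$. This is Nazarov's inequality [6, Lemma A.1].

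**(c)** If $V_n$ is a U-statistic of order two with a canonical kernel $f$, and $L\le n$, then [3, Theorem 5.1] gives
$$
\mathbb E|V_n|_\infty\le C\big\||f|_\infty\big\|_q\big\{(L/n)^{3/2}n^{2/q}+L/n\big\}.
$$

Let $f(x,y)=h(x,y)-\theta-g(x)-g(y)$. Let $V_n$ and $V_n^e$ be the U-statistics with kernels $f(X_i,X_j)$ and $(e_i+e_j)f(X_i,X_j)$. Both kernels are canonical. By (c),
$$
\sqrt{nL}\,\big(\mathbb E|V_n|_\infty+\mathbb E|V_n^e|_\infty\big)\le C(\varpi_n^2+\varpi_n)\to0.
$$
Write $\bar g$ and $\bar e$ for the sample averages. Put $W=2\sqrt n\,\bar g$ and $W^e=2n^{-1/2}\sum_ie_ig(X_i)$. Then $T_n=W+\sqrt nV_n$, and
$$
T_n^\sharp=\frac{n-2}{n-1}W^e+2\sqrt n\,\bar e\Big\{\frac{n}{n-1}\bar g-(U_n-\theta)\Big\}+\sqrt nV_n^e.
$$
Symmetrization and the subgaussian maximal inequality [17, Sections 2.2–2.3] give $\mathbb E|W|_\infty+\mathbb E|W^e|_\infty\le C\sqrt L$. Hence
$$
\mathbb E|T_n-W|_\infty+\mathbb E|T_n^\sharp-W^e|_\infty=o(L^{-1/2}).
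$$

Let $H_Y$ be the distribution function of $|Y|_\infty$, where $Y\sim N(0,4\operatorname{Cov}g(X_1))$. Take a second, independent sequence of signs $e'$. The pair $(W^e,W^{e'})$ is a normalized iid sum in $\mathbb R^{2d}$, and its covariance is that of two independent copies of $Y$. By (a) and (b), uniformly in $x$ and $(h,F)$,
$$
H_F(x)=H_Y(x)+o(1),\qquad \mathbb E\hat H_n(x)=H_Y(x)+o(1),\qquad \mathbb E\hat H_n(x)^2=H_Y(x)^2+o(1).
$$
Thus $\sup_x\mathbb E\{\hat H_n(x)-H_Y(x)\}^2\to0$. The function $H_Y$ is continuous. Apply this convergence on a finite grid of its quantiles, use monotonicity between the grid points, and then refine the grid. ∎

### 5.4. Proof of results in Section 4

#### Proof of Theorem 4.1

Use the construction in the proof of Theorem 3.1, with $q=\infty$ and with $p$ in place of $d$. Then $\kappa=1$. Add an independent Rademacher variable $\epsilon$ to each observation, and put $\zeta'=\max(\zeta,\mathbf 1\{\xi\ne0\})$. Replace the two families by
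$$
\mathcal F_\iota'=\{\epsilon\zeta'\}\cup\{\epsilon Y/4:\ Y\in\mathcal F_\iota\}.
$$
All these variables have mean zero and take values in $[-1,1]$. Lemma 5.1 applies as before.

Since $\zeta'Y=Y$, the products of two coordinates are $\zeta'$, $Y/4$ and $YY'/16$. Each product vanishes on $\{\xi=0,\zeta=0\}$ and has modulus at least $1/16$ on $\{\xi=0,\zeta=1\}$. Both events have probability at least $1/4$. So each product has variance at least $2^{-12}$, and the distributions belong to the stated class.

Let $\tau_\iota'$ be the value of $\sqrt n\,|\hat S_n-\Sigma|_\infty$ when the set of coordinates is $\mathcal F_\iota'$. Then $\tau_0'\le\tau_1'$. Entrywise,
$$
\hat S_n-\Sigma=\frac1n\sum_{i=1}^n(X_iX_i^\top-\Sigma)-\frac n{n-1}\bar X\bar X^\top+O(1/n).
$$
The sample mean of $\epsilon\zeta'$ is $O_{\mathbb P}(n^{-1/2})$. By Hoeffding's inequality and a union bound, the largest sample mean in modulus over $\mathcal F_1'$ is $O_{\mathbb P}(\sqrt{L/n})$. The largest scaled error among the entries that pair $\epsilon\zeta'$ with some $\epsilon Y/4$ is therefore
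$$
\tfrac14\big(M+\Delta_\iota/\sqrt n\big)+O_{\mathbb P}(\sqrt{L/n}). \tag{20}
$$
By (17), this equals $(1/4+o_{\mathbb P}(1))\sqrt{\log J}$.

The other entries are smaller. The entry that pairs $\epsilon\zeta'$ with itself has scaled error $O_{\mathbb P}(1)$. For the remaining entries, if $Y$ and $Y'$ use $Z_a$ and $Z_{a'}$, then
$$
|YY'-\zeta Z_aZ_{a'}|\le3\cdot\mathbf 1\{\xi\ne0\}.
$$
This difference and the correction for the sample means together contribute $O_{\mathbb P}(L/\sqrt n)=o_{\mathbb P}(1)$ to the scaled errors. Apply Hoeffding's inequality to $\zeta Z_aZ_{a'}$, with a union bound over the $J^2$ pairs. With probability tending to one, the scaled errors of these entries are at most $(3/16)\sqrt{\log J}+1$.

Hence $\tau_\iota'$ equals (20) with probability tending to one. Since $\sqrt{L/n}=o(k/\sqrt n)$, the bounds (16) show that (18) holds with $4\tau_\iota'$ in place of $\tau_\iota$. Step 4 of the proof of Theorem 3.1 now gives both conclusions. ∎
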